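# Comparing distributions: the exact rate at which $L^p$ kernel distances metrize weak convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** If two kernel mean embeddings are $\varepsilon$-close in $L^p(\Gamma)$, how far apart can the two distributions be? The metrization theorem of Scetbon and Varoquaux is the qualitative form of this question. We give the answer, with exact leading constants, for a class of analytic kernels that contains all Gaussian kernels. Our main inequality bounds the bounded-Lipschitz distance between any two Borel probability measures. It holds for every $p\ge1$ and every absolutely continuous distribution $\Gamma$ of test locations, however small its support. It is asymptotically attained whenever that support is bounded. We then find the tail exponent of $\Gamma$ at which the rate changes. A Gaussian kernel with Gaussian locations lies exactly at this threshold. We solve that case as well, and there the constant depends on $p$.

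&nbsp;

Linear-time kernel two-sample tests compare the mean embeddings $\mu_P$ and $\mu_Q$ at a few test locations [5, 7]. When the locations are drawn from a distribution $\Gamma$, the underlying population quantity is the $L^p(\Gamma)$ distance between the embeddings. Scetbon and Varoquaux [14, Theorem 2.1] state that it metrizes weak convergence for all $p\ge 1$ and all absolutely continuous $\Gamma$. This does not say how small the distance must be before $P$ and $Q$ are close. Nor does it distinguish between choices of $\Gamma$ or $p$.

We first review what is known. We then prove a quantitative metrization theorem for arbitrary $\Gamma$ and show that it is optimal. As an example, take the Gaussian kernel of bandwidth $\sigma$ on $\mathbb R$, any absolutely continuous $\Gamma$ with bounded support, and any $p$. Under a second moment bound on $P$, the largest bounded-Lipschitz distance compatible with a kernel distance $\varepsilon$ is
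$$(1+o(1))\,\frac{\pi\sigma}{2}\sqrt{\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}} .$$
Finally, we compute how much is gained by spreading the locations. All proofs are in the supplementary materials.

## 1 Prior art: kernel distances and weak convergence

Let $k$ be a bounded continuous positive definite kernel on $\mathbb R^d$, let $\Gamma$ be a Borel probability measure, and let $1\le p<\infty$. Set
$$\mu_P(t):=\int k(x,t)\,dP(x),\qquad d_{L^p,\mu}(P,Q):=\Big(\int|\mu_P-\mu_Q|^p\,d\Gamma\Big)^{1/p}.$$
Our reference metric for weak convergence is
$$d_{BL}(P,Q):=\sup\Big\{\int f\,d(P-Q):\ |f|\le1,\ \mathrm{Lip}(f)\le1\Big\},$$
where Lipschitz constants refer to the Euclidean norm $|\cdot|$.

**Qualitative results.** The theorem of [14] is stated for all characteristic kernels, and in that generality it needs a further hypothesis. The kernel $(1-|x-t|)_+$ on $\mathbb R$ is characteristic, yet $d_{L^p,\mu}(\delta_3,\delta_4)=0$ when $\Gamma$ is uniform on $[0,1]$.

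A corrected statement follows from Simon-Gabriel et al. [15]; see also [1]. They prove that a bounded continuous kernel whose sections vanish at infinity metrizes weak convergence on $\mathbb R^d$ if and only if it separates finite signed measures. Now $d_{L^2,\mu}$ is the maximum mean discrepancy (MMD) of the kernel $\int k(x,t)k(y,t)\,d\Gamma(t)$, and all $p$ give the same convergent sequences. So, when the sections of $k$ vanish at infinity, $d_{L^p,\mu}$ metrizes weak convergence exactly when no nonzero finite signed measure has an embedding that vanishes $\Gamma$-almost everywhere. This argument gives no rate.

**Quantitative results.** Hölder bounds on Wasserstein distances in terms of the MMD are known for regular densities [17] and for energy kernels [11]. Over all distributions, such bounds fail for smooth translation-invariant kernels [17].

The result closest to ours is Nguyen's inversion inequality [12, Theorem 2]. For a kernel whose Fourier transform decays like $e^{-c|\xi|^\beta}$, it gives $W_2(P,Q)\le C(\log 1/\varepsilon)^{-1/\beta}$ under support or moment bounds. There $\varepsilon$ is the $L^1$ distance between the embeddings for *Lebesgue measure on all of $\mathbb R^d$*. The same order governs Wasserstein deconvolution [6]. These arguments divide by the Fourier transform of the kernel, which cannot be done directly when the embeddings are seen only through $\Gamma$. We will see that for $\Gamma$ of bounded support this order is false.

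**Tools.** We borrow several classical ideas.

- Smoothing by a band-limited kernel is used as in [12].
- Smallness is propagated from measurable sets by Taylor expansion and the Remez inequality [3], as in [9].
- The degree of our weighted polynomials is set by the Mhaskar–Rakhmanov–Saff relation [10, 13]. Batenkov, Demanet and Mhaskar [2] use the same theory to extrapolate entire functions of one variable from windowed samples.
- The Gaussian lower bound uses a form of Mehler's formula.

## 2 A sharp rate for the metrization of weak convergence

Fix $\beta>1$ and a norm $\|\cdot\|$ on $\mathbb R^d$, with closed unit ball $K$ and dual norm $\|\cdot\|_*$. Put $q:=\beta/(\beta-1)$.

**Definition 2.1 (Entire kernel).** A kernel is *entire of index $\beta$* if
$$k(x,t)=\int_{\mathbb R^d} e^{i(t-x)\cdot\xi-W(\xi)}\,d\xi,$$
where $W$ is even, convex and smooth, $W(\xi)\sim\|\xi\|^\beta/\beta$ as $|\xi|\to\infty$, and $|\partial^\alpha W(\xi)|\le C_\alpha(1+|\xi|)^{\max(\beta-2,0)}$ for all $|\alpha|\ge2$.

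The Gaussian kernel $e^{-|x-t|^2/2\sigma^2}$ has $\beta=q=2$ and $\|\xi\|=\sigma|\xi|$. Anisotropic Gaussian kernels are also covered, and $W=(1+|\xi|^2)^{\beta/2}/\beta$ gives an example of each index.

Two constants appear in the rate. With $\hat\nu(\xi):=\int e^{-ix\cdot\xi}d\nu(x)$, they are
$$\lambda:=\frac1{2\pi}\int_0^{2\pi}|\cos\varphi|^\beta d\varphi,\qquad \kappa:=\sup\Big\{\int f\,d(P-Q):\ \hat P=\hat Q\text{ on }K,\ f\text{ bounded},\ \mathrm{Lip}(f)\le1\Big\}.$$
Thus $\kappa$ is the largest $W_1$ distance between two distributions whose characteristic functions agree on $K$. Related quantities on the torus are studied in [4]. Classical arguments give the following (see supp. mat. D).

**Proposition 2.1.** *We have $0<\kappa<\infty$. If $\|\xi\|=\sigma|\xi|$, then $\kappa=\sigma\kappa_d$, where $\kappa_1=\pi$ and $d/e\le\kappa_d\le3(d+2)$.*

To express optimality, define for $s,M>0$ the modulus
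$$\omega_{s,M}(\varepsilon):=\sup\Big\{d_{BL}(P,Q):\ d_{L^p,\mu}(P,Q)\le\varepsilon,\ \int\|x\|_*^s\,dP\le M\Big\}.$$
Nothing is assumed about the tails of $Q$. Throughout, $L:=\log(1/\varepsilon)$ and limits are taken as $\varepsilon\to0$. Our main result is proved in supp. mat. B and C.

**Theorem 2.1.** *Let $k$ be entire of index $\beta$ and let $p\ge1$. Let $\Gamma$ be a Borel probability measure with a nonzero absolutely continuous part. Set*
$$R:=\Big(\frac{qL}{\lambda\log L}\Big)^{1/\beta},\qquad X:=q\lambda R^{\beta-1}.$$

*(i) For each $\eta\in(0,1)$ there are $c,\varepsilon_0>0$ such that all Borel probability measures $P,Q$ with $d_{L^p,\mu}(P,Q)\le\varepsilon\le\varepsilon_0$ satisfy both*
$$d_{BL}(P,Q)\le\frac{(1+\eta)\kappa}{R}+2P\big(\|x\|_*>cX\big)\tag{1}$$
*and*
$$d_{BL}(P,Q)\le\frac1{cR}+2P\big(\|x\|_*>(1-\eta)X\big).\tag{2}$$
*In particular, $d_{L^p,\mu}$ is a metric, and it metrizes weak convergence.*

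*(ii) If $\Gamma$ has bounded support, then for all $s,M>0$ with $s\ne q-1$,*
$$\omega_{s,M}(\varepsilon)\sim\frac{\kappa}{R}+\frac{2M}{X^s}.\tag{3}$$
*For $s=q-1$, the two sides have the same order.*

Informally, a kernel distance $\varepsilon$ reveals frequencies up to $R$ and positions up to $X$, and no more. The first term of (3) dominates when $s>q-1$, and the second when $s<q-1$. Neither term depends on $p$, or on the size and shape of the support of $\Gamma$. For the Gaussian kernel, $\lambda=1/2$ and $R=X=2\sqrt{L/\log L}$.

## 3 The role of the test locations

### 3.1 Spreading the locations improves the rate

The rate changes when the density of $\Gamma$ decays like $e^{-|t|^q}$ (see supp. mat. B.3, B.4 and C).

**Theorem 3.1.** *Let $k$ be entire of index $\beta$ and let $p\ge1$.*

*(a) Suppose that $\Gamma$ has a density $\gamma(t)=\exp(-|t|^{a+o(1)})$ as $|t|\to\infty$, with $q<a<\infty$. Then the conclusions of both parts of Theorem 2.1 hold with*
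$$R:=\Big(\frac{L}{\lambda(1/q-1/a)\log L}\Big)^{1/\beta},\qquad X:=q\lambda R^{\beta-1}.$$

*(b) Let $R:=(\beta L)^{1/\beta}$. For every Borel probability measure $\Gamma$ and all $s,M>0$,*
$$\omega_{s,M}(\varepsilon)\ge(1-o(1))\,\kappa/R.$$
*If $\Gamma$ has a density $\gamma(t)\ge\exp(-o(|t|^q))$ as $|t|\to\infty$, and $s\ge q-1$, then $\omega_{s,M}(\varepsilon)\sim\kappa/R$.*

Tails heavier than the threshold therefore remove the factor $\log L$. For $s\ge q-1$ they are asymptotically optimal among all location distributions.

### 3.2 Gaussian kernel with Gaussian locations

This common choice lies on the threshold $a=q=2$ (see supp. mat. B.5 and C).

**Theorem 3.2.** *Let $k(x,t)=e^{-|x-t|^2/2\sigma^2}$, $\Gamma=\mathcal N(0,\tau^2I_d)$ and $p\ge1$. Define $\theta>0$ by $\sinh\theta=\sigma/(\tau\sqrt p)$. Then the conclusions of both parts of Theorem 2.1 hold with*
$$R:=\sqrt{\frac{2L\tanh\theta}{\theta}},\qquad X:=\sqrt{\frac{2L\coth\theta}{\theta}}.$$
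*In particular, for $s>1$,*
$$\omega_{s,M}(\varepsilon)\sim\kappa_d\,\sigma\sqrt{\frac{\theta\coth\theta}{2\log(1/\varepsilon)}}.$$

Relative to the best possible locations, Gaussian locations lose the factor $\sqrt{\theta\coth\theta}$. This factor decreases strictly with $p\tau^2/\sigma^2$.

### 3.3 Convergence to a fixed distribution

Metrization concerns sequences with a fixed limit, whereas $\omega_{s,M}$ lets $P$ vary with $\varepsilon$. The order $1/R$ is already attained at fixed limits (see supp. mat. C.3).

**Proposition 3.1.** *Consider the setting of Theorem 2.1(ii), 3.1(a), 3.1(b) or 3.2, with the corresponding $R$. Let $P$ have a density bounded below by a positive multiple of $(1+|x|)^{-N}$ for some $N$. Then there is $c>0$ such that, for all small $\varepsilon$, some $Q$ satisfies $d_{L^p,\mu}(P,Q)\le\varepsilon$ and $d_{BL}(P,Q)\ge c/R$.*

**Discussion.** By Jensen's inequality, $\omega_{s,M}$ cannot increase with $p$. In Theorems 2.1 and 3.1 the choice of $p$ has no effect at leading order. In Theorem 3.2 it does, and replacing $L^2$ by $L^1$ has the same effect as halving the variance of the locations. These are statements about population distances. They do not rank the power of the tests built from them.

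## 4 Conclusion

For entire kernels, the metrization theorem of [14] holds with an explicit rate for every absolutely continuous $\Gamma$. The rate and its constants are optimal when $\Gamma$ has bounded support (Theorem 2.1). The gain from spreading the locations is given by Theorems 3.1 and 3.2.

We have not treated kernels that are analytic only in a strip. We have also not determined the constant in (3) at $s=q-1$, the constant at threshold tails outside Theorem 3.2, or a closed form for $\kappa_d$ when $d\ge2$.

## References

[1] A. Barp, C.-J. Simon-Gabriel, M. Girolami, L. Mackey. Targeted separation and convergence with kernel discrepancies. *JMLR* 25, 2024.

[2] D. Batenkov, L. Demanet, H. N. Mhaskar. Stable soft extrapolation of entire functions. arXiv:1806.09749.

[3] Yu. A. Brudnyi, M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 1973.

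[4] P. Catala, M. Hockmann, S. Kunis, M. Wageringel. Approximation and interpolation of singular measures by trigonometric polynomials. arXiv:2203.10531.

[5] K. Chwialkowski, A. Ramdas, D. Sejdinovic, A. Gretton. Fast two-sample testing with analytic representations of probability measures. *NeurIPS*, 2015.

[6] J. Dedecker, B. Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. arXiv:1302.6103.

[7] W. Jitkrittum, Z. Szabó, K. Chwialkowski, A. Gretton. Interpretable distribution features with maximum testing power. *NeurIPS*, 2016.

[8] O. D. Kellogg. On bounded polynomials in several variables. *Math. Z.* 27, 1928.

[9] O. Kovrijkine. Some results related to the Logvinenko–Sereda theorem. *Proc. AMS* 129, 2001.

[10] H. N. Mhaskar, E. B. Saff. Extremal problems for polynomials with exponential weights. *Trans. AMS* 285, 1984.

[11] T. Modeste, C. Dombry. Characterization of translation invariant MMD on $\mathbb R^d$ and connections with Wasserstein distances. *JMLR* 25, 2024.

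[12] X. Nguyen. Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.* 41, 2013.

[13] E. A. Rakhmanov. On asymptotic properties of polynomials orthogonal on the real axis. *Math. USSR Sb.* 47, 1984.

[14] M. Scetbon, G. Varoquaux. Comparing distributions: $\ell_1$ geometry improves kernel two-sample testing. *NeurIPS*, 2019.

[15] C.-J. Simon-Gabriel, A. Barp, B. Schölkopf, L. Mackey. Metrizing weak convergence with maximum mean discrepancies. *JMLR* 24, 2023.

[16] J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. AMS* 12, 1985.

[17] T. Vayer, R. Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *JMLR* 24, 2023.

# Supplementary materials

## A Notation and elementary estimates

Constants $c,C$ may depend on $k,\Gamma,p$ and on parameters declared fixed. They never depend on $P,Q$ or $\varepsilon$, and all $o(\cdot)$ terms are uniform in $P,Q$. A quantity is *negligible* if it is $O(R^{-N})$ for every $N$. We identify integrable functions with measures and write $\|\nu\|_1$ for the total variation norm.

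**Growth of embeddings.** Let $H(y):=\|y\|_*^q/q$, the Legendre transform of $\|\xi\|^\beta/\beta$. On $\|\xi\|\le CR$ we have $W(\xi)=\|\xi\|^\beta/\beta+o(R^\beta)$. By convexity, $|\nabla W(\xi)|\le C(1+|\xi|)^{\beta-1}$.

For a finite signed measure $\nu$, the embedding $\mu_\nu(z)=\int e^{iz\cdot\xi}\hat\nu(\xi)e^{-W(\xi)}d\xi$ is entire on $\mathbb C^d$. Young's inequality gives, for each $\eta>0$,
$$|\mu_\nu(t+iy)|\le\|\nu\|_1\int e^{-y\cdot\xi-W(\xi)}d\xi\le C_\eta\|\nu\|_1e^{(1+\eta)H(y)}.\tag{4}$$
Let $T_n$ be the Taylor polynomial of $\mu_\nu$ of degree $n\ge1$ at $t_0\in\mathbb R^d$. Cauchy's estimate on complex lines through $t_0$, at radius $n^{1/q}$, gives
$$|\mu_\nu(z)-T_n(z)|\le\|\nu\|_1\big(C|z-t_0|\,n^{-1/q}\big)^n\qquad\text{for }|z-t_0|\le n^{1/q}/2.\tag{5}$$

**Scaling of $\kappa$.** A signed measure of total mass zero is $\|\nu\|_1/2$ times a difference of probability measures. Hence, for bounded $1$-Lipschitz $f$,
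$$\hat\nu=0\text{ on }rK\quad\Longrightarrow\quad\int f\,d\nu\le\frac{\kappa\|\nu\|_1}{2r}.\tag{6}$$

**Three integrals.** Write $\langle\cdot\rangle$ for the mean over $\varphi\in[0,2\pi]$. Put
$$Y(\varphi):=|\cos\varphi|^{\beta-1}\operatorname{sgn}(\cos\varphi),\qquad\Delta:=|Y|^q/q-Y+1/\beta\ge0,$$
and note that $|Y|^q=|\cos|^\beta$. Then
$$\Big\langle\frac{\Delta}{1-\cos}\Big\rangle=\lambda,\qquad\Big\langle\frac{1-|\cos|^\beta}{\beta(1-\cos)}\Big\rangle=\lambda,\qquad\Big\langle\frac{|\cos|^\beta}{1\pm\sin}\Big\rangle=q\lambda.\tag{7}$$
For the first two, integrate by parts using $(\cot\frac\varphi2)'=-1/(1-\cos\varphi)$. The boundary terms vanish. Since $\Delta'=(\cos-1)Y'$, the first mean is $-\langle Y'\sin\rangle=\langle Y\cos\rangle=\lambda$. The second is $\langle Y(1+\cos)\rangle=\lambda$. The third equals $\langle|\cos|^{\beta-2}\rangle$, which is $q\lambda$ by Wallis's recursion.

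Let $\mathcal P_w$ denote the Poisson integral at a point $w$ of the unit disc. At $w=e^{-v+i\varphi_0}$ its kernel is $\sinh v/(\cosh v-\cos(\varphi-\varphi_0))$. So (7) gives, for $r=e^{-v}$,
$$\mathcal P_r[\Delta]\le\lambda\sinh v,\qquad\mathcal P_{\pm ir}\big[|\cos|^\beta\big]\le q\lambda\sinh v.\tag{8}$$

## B Upper bounds

In this section $\nu:=P-Q$ and $F:=\mu_\nu$. We show that $d_{BL}(P,Q)$ is small as soon as $F$ is exponentially smaller than the bound (4) on a box in $\mathbb C^d$. We then find such boxes for each $\Gamma$.

### B.1 From a complex box to the bounded-Lipschitz distance

**Lemma 1.** *Fix $A,\delta>0$ and $\eta\in(0,1)$. Let $R$ be any sufficiently large number and put $S:=R^{\beta-1}$. Suppose that*
$$\log|F(t+iy)|\le H(y)-\delta R^\beta\tag{9}$$
*whenever $\|t\|_*\le AS$ and $\|y\|_*\le S$. Then*
$$d_{BL}(P,Q)\le(1+\eta)\kappa/R+2P\big(\|x\|_*>(1-\eta)AS\big).$$

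**Proof.** Fix a small $h>0$. Take a real even Schwartz function $\psi$ such that $\hat\psi$ equals $1$ on $(1-3h)K$ and is supported in $(1-2h)K$. Let $\psi_R:=R^d\psi(R\,\cdot)$.

*Step 1: $\nu*\psi_R$ is negligible on $\{\|x\|_*\le(1-\eta/2)AS\}$.*

Let $\ell:=\min(1,R^{1-\beta/2})$. Use a partition of unity to write $\hat\psi(\xi/R)=\sum_j\chi_j(\xi)$ with $O((R/\ell)^d)$ terms. Each $\chi_j$ is supported within distance $C\ell$ of a point $\xi_j\in(1-2h)RK$, and $|\partial^\alpha\chi_j|\le C_\alpha\ell^{-|\alpha|}$.

Put $y_j:=\nabla W(\xi_j)$. For $\|\mathbf e\|=1$, convexity gives
$$y_j\cdot\mathbf e\le\frac{W(\xi_j+hR\mathbf e)-W(\xi_j)}{hR}\le\big((1-h)^{\beta-1}+o(1)\big)S,$$
so $\|y_j\|_*\le S$. Define
$$D_j(\xi):=W(\xi)-W(\xi_j)-y_j\cdot(\xi-\xi_j),$$
$$G_j(t):=\int e^{it\cdot\xi}\,\hat\nu\, e^{-D_j}d\xi=e^{W(\xi_j)-y_j\cdot\xi_j}F(t-iy_j).$$
We have $D_j\ge0$ everywhere, and $D_j(\xi)\ge\|\xi\|$ for $\|\xi\|\ge CR$. Hence $|G_j|\le CR^d$ on $\mathbb R^d$. Also
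$$y_j\cdot\xi_j-W(\xi_j)=\max_\xi\big(y_j\cdot\xi-W(\xi)\big)\ge H(y_j)-o(R^\beta),$$
because the maximum defining $H(y_j)$ is attained in $RK$. By (9), $|G_j(t)|\le e^{-\delta R^\beta/2}$ for $\|t\|_*\le AS$.

The function $D_j$ and its gradient vanish at $\xi_j$, and its higher derivatives are $O(\ell^{-2})$ on the support of $\chi_j$. Thus $|\partial^\alpha(\chi_je^{D_j})|\le C_\alpha\ell^{-|\alpha|}$. The inverse Fourier transform $m_j$ of $\chi_je^{D_j}$ therefore satisfies $|m_j(x)|\le C_N\ell^d(1+\ell|x|)^{-N}$ for every $N$.

Now $\nu*\psi_R=(2\pi)^{-d}\sum_jG_j*m_j$. On the set considered, each term is at most $Ce^{-\delta R^\beta/2}+C_NR^d(\ell S)^{d-N}$. Since $\ell S$ is a positive power of $R$, the sum is negligible.

*Step 2: localization.*

Take a cutoff $\chi:\mathbb R^d\to[0,1]$ with $\mathrm{Lip}(\chi)\le C/S$, equal to $1$ for $\|x\|_*\le(1-\eta)AS$ and to $0$ for $\|x\|_*\ge(1-\eta/2)AS$. Let $g:=(\chi\nu)*\psi_R$. Then
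$$\|g-\chi\cdot(\nu*\psi_R)\|_1\le2\,\mathrm{Lip}(\chi)\int|x||\psi_R(x)|\,dx\le\frac C{RS}.$$
By Step 1, $\|g\|_1=o(1/R)$.

The Fourier transform of $\chi\nu-g$ vanishes on $(1-3h)RK$. In particular $|\int\chi\,d\nu|\le\|g\|_1$, and so
$$\int(1-\chi)\,dQ\le\int(1-\chi)\,dP+\|g\|_1.$$
Write $\nu=(\chi\nu-g)+g+(1-\chi)\nu$ and apply (6) to the first part. For $|f|\le1$ with $\mathrm{Lip}(f)\le1$,
$$\int f\,d\nu\le\frac{\kappa(2+\|g\|_1)}{2(1-3h)R}+2\|g\|_1+2\int(1-\chi)\,dP.$$
For $h$ small enough, this proves the lemma. ∎

### B.2 From $L^p(\Gamma)$ to a complex ball

In the rest of Section B we assume $d_{L^p,\mu}(P,Q)\le\varepsilon$. We write $\gamma$ for the density of the absolutely continuous part of $\Gamma$.

**Lemma 2.** *Fix $b\in(0,1/q)$ and $c_0>0$. Let $B\subset\mathbb R^d$ be a Euclidean ball with center $t_0$ and radius $\rho\in[1,L^b]$. Suppose that $\gamma\ge\gamma_0$ on a subset of $B$ of volume at least $c_0|B|$, where $0<\gamma_0\le1$. Then, for large $L$,*
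$$|F(z)|\le\gamma_0^{-1/p}\,e^{-L+CL/\log L}\qquad\text{for all }z\in\mathbb C^d\text{ with }|z-t_0|\le\rho,$$
*uniformly in $t_0,\rho,\gamma_0$.*

**Proof.** By Chebyshev's inequality, $|F|\le C\gamma_0^{-1/p}\varepsilon$ on a set $E\subset B$ with $|E|\ge c_0|B|/2$. Take $n:=\lceil2L/((1/q-b)\log L)\rceil$. By (5), $|F-T_n|\le\varepsilon$ on the complex ball.

The Remez inequality of [3] states that $\sup_B|T|\le(4d|B|/|E|)^n\sup_E|T|$ for real polynomials $T$ of degree at most $n$. Moreover, the supremum of $|T|$ on the complex ball is at most $C^n\sup_B|T|$. This follows from Bernstein's growth inequality in each variable, starting from a cube inscribed in $B$. Applying both bounds to $T_n$ proves the lemma. ∎

### B.3 Proof of (1) and (2) in Theorems 2.1 and 3.1(a)

In Theorem 2.1, choose a fixed ball centered at $0$ in which $\gamma$ is bounded below by a positive constant on a set of positive volume. Put $b:=0$.

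In Theorem 3.1(a), fix $b\in(0,1/a)$ and take the ball centered at $0$ of radius $\rho=L^b$. Then $\gamma\ge e^{-o(L)}$ for $\rho/2\le|t|\le\rho$.

In both cases, Lemma 2 gives $\log|F|\le-(1-o(1))L$ on a complex ball centered at $0$ of radius $\rho=L^{b+o(1)}$. In this proof we define $R$ and $S$ by
$$\lambda R^\beta=\frac L{(1/q-b)\log L},\qquad S=R^{\beta-1}=L^{1/q+o(1)}.$$
This is the $R$ of Theorem 2.1. In Theorem 3.1(a), it differs from the stated $R$ by a constant factor that tends to $1$ as $b\uparrow1/a$, and this factor can be absorbed in $\eta$.

**An inequality along analytic discs.** Let $Z$ be a map from the closed unit disc to $\mathbb C^d$, continuous and holomorphic inside, with $Z(0)=0$ and $|Z|\le CS$. For fixed $v>0$ and $|w|=e^{-v}$, we claim that
$$\log|F(Z(w))|\le\mathcal P_w[H(\operatorname{Im}Z)]-\lambda R^\beta v+o(R^\beta).\tag{10}$$
Indeed, $w\mapsto\log|F(Z(w))|-\mathcal P_w[H(\operatorname{Im}Z)]$ is subharmonic. By (4), it is at most $o(R^\beta)$ on the unit circle. By the Schwarz lemma and $H\ge0$, it is at most $-(1-o(1))L$ on the circle of radius $\rho/(CS)$. The maximum principle on the annulus gives (10), since $L/\log(CS/\rho)\sim\lambda R^\beta$.

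We build our discs from
$$\Phi(w):=\Big\langle\frac{e^{i\varphi}+w}{e^{i\varphi}-w}\,Y(\varphi)\Big\rangle.$$
Since $Y$ is Hölder continuous, $\Phi$ extends continuously to the closed disc, with $\operatorname{Re}\Phi=Y$ on the circle. Also $\Phi(0)=0$. Let $r=e^{-v}$. By the symmetries of $Y$, $\Phi(r)$ is real and $\Phi(ir)$ is imaginary. As $v\to0$, using (7),
$$\Phi(r)\to1,\qquad\Phi(ir)=i\Big\langle\frac{|\cos|^\beta}{\cosh v-\sin}\Big\rangle\to iq\lambda.$$

**Proof of (1).** Let $\|y\|_*\le((1-\eta)R)^{\beta-1}$. Take
$$Z(w):=\frac wr\,t+i\,\frac{\Phi(w)}{\Phi(r)}\,y,\qquad\text{so that }Z(r)=t+iy.$$
First let $t=0$. On the circle, $H(\operatorname{Im}Z)=\|y\|_*^q|Y|^q/(q\Phi(r)^q)$. By (8) and Young's inequality,
$$\mathcal P_r\big[|Y|^q/q\big]=\mathcal P_r[\Delta]+\Phi(r)-1/\beta\le\lambda\sinh v+\Phi(r)^q/q.$$
So (10) yields
$$\log|F(iy)|\le H(y)+\lambda R^\beta\Big[\frac{(1-\eta)^\beta\sinh v}{\Phi(r)^q}-v\Big]+o(R^\beta).$$
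Fix $v$ so small that the bracket is negative.

The function $H$ is locally Lipschitz and homogeneous of degree $q$, and $S^q=R^\beta$. Allowing $\|t\|_*\le c_1S$ therefore changes the right-hand side of (10) by at most $Cc_1R^\beta$. For small $c_1$, (9) holds on the resulting box with some $\delta>0$. Lemma 1, with $(1-\eta)R$ in place of $R$, gives (1) after renaming $\eta$.

**Proof of (2).** Let $\|t\|_*\le(1-\eta)q\lambda S$. Take
$$Z(w):=\frac{\Phi(w)}{\Phi(ir)}\,t+\frac wr\,y,\qquad\text{so that }Z(ir)=t+iy.$$
For $y=0$ we have $\operatorname{Im}Z=-Yt/|\Phi(ir)|$ on the circle. By (8) and (10),
$$\log|F(t)|\le\lambda R^\beta\Big[\Big(\frac{(1-\eta)q\lambda}{|\Phi(ir)|}\Big)^q\sinh v-v\Big]+o(R^\beta).$$
Again fix $v$ so that the bracket is negative. The same perturbation argument, together with $H\ge0$, gives (9) for $\|y\|_*\le(c_1R)^{\beta-1}$ when $c_1$ is small. Lemma 1, with $c_1R$ in place of $R$, gives (2) after renaming $\eta$.

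**Metrization.** For fixed $P$, the right-hand side of (1) tends to $0$ with $\varepsilon$. Hence $d_{L^p,\mu}$ separates distributions, and convergence in $d_{L^p,\mu}$ implies weak convergence. Conversely, weak convergence gives bounded pointwise convergence of the embeddings, hence convergence in $L^p(\Gamma)$. ∎

### B.4 Proof of the upper bound in Theorem 3.1(b)

Here $R^\beta=\beta L$ and $S:=R^{\beta-1}$. By hypothesis there is $\rho_0\ge1$ such that, for each fixed $C$, we have $\gamma\ge e^{-o(L)}$ on $\rho_0\le|t|\le CS$. Apply Lemma 2 to balls of radius $2\rho_0$. For each fixed $C$, it gives $\log|F(t)|\le-L+o(L)$ for real $t$ with $|t|\le CS$.

Fix $A,h>0$. Let $\|t\|_*\le AS$ and $y=vy_0$, where $\|y_0\|_*=S$ and $0\le v\le(1-\eta)^{\beta-1}$. The function $\zeta\mapsto F(t+\zeta y_0)e^{-hL\zeta^2}$ is bounded on the strip $0\le\operatorname{Im}\zeta\le1$. We bound the logarithm of its modulus on the two boundary lines.

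- On the real axis it is at most $-L+o(L)$. For $|\zeta|\le h^{-1/2}$ this is the bound above, and elsewhere it comes from the Gaussian factor.
- On $\operatorname{Im}\zeta=1$ it is at most $R^\beta/q+hL+o(L)$, by (4).

The three-lines theorem at $\zeta=iv$ gives
$$\log|F(t+iy)|\le R^\beta(v-1/\beta)+hL+o(L).$$
We have $H(y)=R^\beta v^q/q$, and $v-1/\beta<v^q/q$ for $v<1$. So (9) holds on this box if $h$ is small. By Lemma 1 and the moment bound,
$$\omega_{s,M}(\varepsilon)\le\frac{(1+\eta)\kappa}{(1-\eta)R}+\frac{2M}{((1-\eta)AS)^s}$$
for small $\varepsilon$. If $s\ge q-1$, then $S^s\ge R$. Since $A$ and $\eta$ are arbitrary, $\limsup R\,\omega_{s,M}(\varepsilon)\le\kappa$. ∎

### B.5 Proof of (1) and (2) in Theorem 3.2

Condition (9) and the number $\theta$ are unchanged by the change of variables $x\mapsto x/\sigma$. We may therefore check (9) with $\sigma=1$, so that $\sinh^2\theta=1/(p\tau^2)$.

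We have $|F(t+iy)|\le2e^{|y|^2/2}$. Lemma 2 on unit balls gives, for real $t=O(\sqrt L)$,
$$\log|F(t)|\le-L+\tfrac12|t|^2\sinh^2\theta+o(L).$$

For $w\in\mathbb C^d$ with $|w|=O(\sqrt L)$, consider $Z(\zeta):=\frac12(we^\zeta+\bar we^{-\zeta})$ on the cylinder $\zeta=v+i\varphi$, $0\le v\le\theta$. At $v=0$, $Z=\operatorname{Re}(we^{i\varphi})$ is real. At $v=\theta$, $\operatorname{Im}Z=\sinh\theta\,\operatorname{Im}(we^{i\varphi})$. With $w\cdot w:=\sum_jw_j^2$, the harmonic function
$$-L\Big(1-\frac v\theta\Big)+\frac{\sinh^2\theta}4\Big(|w|^2+\operatorname{Re}\big((w\cdot w)\,e^{2i\varphi}\big)\frac{\sinh(\theta-2v)}{\sinh\theta}\Big)$$
equals $-L+\frac12|Z|^2\sinh^2\theta$ at $v=0$ and $\frac12|\operatorname{Im}Z|^2$ at $v=\theta$. By the maximum principle, it dominates $\log|F\circ Z|$ up to $o(L)$.

Fix $v\in(0,\theta)$ and take $w=t/\cosh v+iy/\sinh v$, so that $Z(v)=t+iy$. The addition formulas give
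$$\log|F(t+iy)|-\frac{|y|^2}2\le-\frac{\theta-v}\theta L+\frac{\sinh(\theta-v)}2\Big(\frac{\sinh\theta}{\cosh v}|t|^2+\frac{\cosh\theta}{\sinh v}|y|^2\Big)+o(L).$$
Divide the first two terms on the right by $(\theta-v)L/\theta$. As $v\uparrow\theta$, their sum tends to $-1+|t|^2/X^2+|y|^2/R^2$, uniformly on the ellipsoid
$$|t|^2/X^2+|y|^2/R^2\le1-\eta.$$
So, for a fixed $v$ close to $\theta$, (9) holds on this ellipsoid. For small $c_1$, the ellipsoid contains the boxes $\{|t|\le c_1X,\ |y|\le(1-\eta)R\}$ and $\{|t|\le(1-\eta)X,\ |y|\le c_1R\}$. Lemma 1 gives (1) and (2). ∎

### B.6 The upper bound in (3)

In each of the three settings where (3) is claimed, $X^s\asymp R^{s/(q-1)}$. Insert $P(\|x\|_*>r)\le Mr^{-s}$ in (1) when $s>q-1$, and in (2) when $s<q-1$. For $s=q-1$, either inequality gives $O(1/R)$. ∎

## C Lower bounds

We show that certain functions living beyond frequency $R$, or beyond position $X$, have an $\varepsilon$-small embedding after a negligible correction.

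### C.1 Weighted polynomials

Part (i) below is a form of the restricted range inequality of [10, 13]. We prove the version that we need.

**Lemma 3.** *Let $R$ be any sufficiently large number and put $n:=\lfloor\lambda R^\beta\rfloor$. Let $\mathcal V$ be the space of functions $Te^{-W}$, where $T$ is a complex polynomial of degree at most $n$. Fix $\eta>0$ and $\chi\in C_c^\infty(\mathbb R^d)$. Uniformly over $g\in\mathcal V$ with $\|g\|_2=1$:*

*(i) $|g(\xi)|\le e^{-c\|\xi\|^\beta}$ for $\|\xi\|\ge(1+\eta)R$;*

*(ii) $\|\partial^\alpha g\|_1=O(R^{C_\alpha})$ for each $\alpha$;*

*(iii) $\int e^{ix\cdot\xi}\chi(\xi)g(\xi)\,d\xi$ is negligible, uniformly for $\|x\|_*\ge(1+\eta)q\lambda R^{\beta-1}$.*

**Proof.** Write $g=Te^{-W}$. On a Euclidean ball $B$ of radius $r$, Markov's inequality [8] states that $\sup_B|\nabla T|\le Cn^2r^{-1}\sup_B|T|$. It implies $\sup_B|T|\le C(n^2/r)^{d/2}\|T\|_{L^2(B)}$. On a ball of radius $R^{1-\beta}$ centered in $3RK$, $W$ varies by $O(1)$. By Leibniz's rule,
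$$|\partial^\alpha g|=O(R^{C_\alpha})\quad\text{on }3RK.\tag{11}$$

If $T_1$ is a polynomial of degree at most $n$ in one variable, then $w^nT_1(R(w+w^{-1})/2)$ is a polynomial in $w$. Subharmonicity gives, for $|w|=e^{-v}<1$,
$$\log\big|T_1\big(R(w+w^{-1})/2\big)\big|\le\lambda R^\beta v+\mathcal P_w\big[\log|T_1(R\cos\varphi)|\big].\tag{12}$$

(i) Take $T_1(u)=T(u\mathbf e)$ with $\|\mathbf e\|=1$. By (11), $\log|T_1(u)|\le|u|^\beta/\beta+o(R^\beta)$ on $[-R,R]$. Take $w=e^{-v}$ and put $x=\cosh v$. Then (12) gives
$$\log|T(Rx\mathbf e)|\le R^\beta\big(U(x)+o(1)\big),\qquad U(x):=\lambda v+\mathcal P_w\big[|\cos|^\beta/\beta\big].$$
Difference quotients of a convex function are increasing. Hence, by (7),
$$\frac{x^\beta}\beta-U(x)=\sinh v\,\Big\langle\frac{x^\beta-|\cos|^\beta}{\beta(x-\cos)}\Big\rangle-\lambda v\ge\lambda(\sinh v-v)>0.$$
Since also $U(x)\le\lambda v+1/\beta$, the left-hand side is at least $2cx^\beta$ for $x\ge1+\eta$. Finally $W(Rx\mathbf e)\ge(1-o(1))R^\beta x^\beta/\beta$, and (i) follows.

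(ii) For $\xi\notin3RK$, apply (i) with $\eta=1$ and Markov's inequality on the unit ball around $\xi$. On this ball $W$ varies by $O(|\xi|^{\beta-1})$. We obtain $|\partial^\alpha g(\xi)|\le C_\alpha e^{-c\|\xi\|^\beta}$. Together with (11), this gives (ii).

(iii) Choose $\|\mathbf e\|=1$ with $x\cdot\mathbf e=\|x\|_*$. For $\xi$ in the support of $\chi$, take $T_1(u)=T(\xi+u\mathbf e)$. By (11),
$$\log|T_1(u)|\le C\log R+(1+\eta/2)|u|^\beta/\beta\quad\text{on }[-R,R].$$
Apply (12) at $w=-ie^{-v}$, where $R(w+w^{-1})/2=i\zeta$ with $\zeta=R\sinh v$. Using (8), $v\le\sinh v$ and $1+q/\beta=q$, we get
$$\log|T(\xi+i\zeta\mathbf e)|\le C\log R+(1+\eta/2)\,q\lambda R^{\beta-1}\zeta.$$
Thus $G(\xi):=e^{ix\cdot\xi}T(\xi)$ satisfies $|G(\xi+i\zeta\mathbf e)|\le R^Ce^{-cR^{\beta-1}\zeta}$ for $\zeta\ge0$.

Let $J(\zeta):=\int\chi(\xi)e^{-W(\xi)}G(\xi+i\zeta\mathbf e)\,d\xi$. Integration by parts moves each $\zeta$-derivative onto $\chi e^{-W}$. Hence $|J^{(m)}(\zeta)|\le C_mR^Ce^{-cR^{\beta-1}\zeta}$, with $C$ independent of $m$. Taylor's formula at $\zeta=1$ gives
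$$|J(0)|\le C_mR^C\Big(e^{-cR^{\beta-1}}+\int_0^1\zeta^{m-1}e^{-cR^{\beta-1}\zeta}d\zeta\Big)=O\big(R^{C-m(\beta-1)}\big).$$
This holds for every $m\ge1$, which proves (iii). ∎

### C.2 Functions with a small embedding

Fix an even probability density $g_0$ with $\hat g_0\in C_c^\infty$.

**Lemma 4.** *Consider the setting of Theorem 2.1(ii), 3.1(a) or 3.2, with the corresponding $R$ and $X$. Fix $\eta>0$. Let $u=u_\varepsilon$ be real odd Schwartz functions with $\|u\|_1\le2$ and $\|u\|_2\le R^C$, of one of two types:*

*(I) $\hat u=0$ on $(1+\eta)RK$;*

*(II) $u=g_0(\cdot-x_0)-g_0(\cdot+x_0)$ with $\|x_0\|_*=(1+\eta)X$.*

*Then there are real odd functions $\tilde u$ such that $\sup_x(1+|x|)^N|\tilde u(x)|$ is negligible for each $N$, and $\|\mu_{u-\tilde u}\|_{L^p(\Gamma)}\le\varepsilon$ for small $\varepsilon$.*

*For type (I), the same holds for every $\Gamma$ if $R=(\beta L)^{1/\beta}$.*

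**Proof.** For the last statement take $\tilde u=0$, since $|\mu_u|\le2\int_{\|\xi\|>(1+\eta)R}e^{-W}\le\varepsilon$. For the other cases, fix $h>0$ with $(1+h)^\beta<1+\eta$.

*Theorems 2.1(ii) and 3.1(a).* In the first of these, read $1/a$ as $0$. Use Lemma 3 with $(1+h)R$ in place of $R$. Define $\tilde u$ by taking its Fourier transform to be the orthogonal projection of $\hat u$ on $\mathcal V$.

The space $\mathcal V$ is invariant under conjugation and reflection, so $\tilde u$ is real and odd. The $L^2$ norm of the projection is negligible, by Lemma 3(i) for type (I) and by Lemma 3(iii) for type (II). Lemma 3(ii) then gives the weighted bounds on $\tilde u$.

By orthogonality, all derivatives of $\mu_{u-\tilde u}$ of order at most $n$ vanish at $0$, where
$$n\sim\frac{(1+h)^\beta L}{(1/q-1/a)\log L}.$$
Let $1/a<b<1/q$. By (5), for $|t|\le L^b$,
$$\log|\mu_{u-\tilde u}(t)|\le-(1/q-b-o(1))\,n\log L.$$
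If $b$ is close enough to $1/a$, this makes $\mu_{u-\tilde u}=o(\varepsilon)$ on $|t|\le L^b$. Elsewhere $\mu_{u-\tilde u}$ is bounded, and $\Gamma(|t|>L^b)=o(\varepsilon^p)$ because $b>1/a$.

*Theorem 3.2.* By rescaling, assume $\sigma=1$. Let $m:=\tanh\theta$ and $m':=\sinh\theta\cosh\theta$. Define $\tilde u$ as above, but apply Lemma 3 with $|\xi|^2/2m$ in place of $W$ and $(1+h)\sqrt{2L/\theta}$ in place of $R$. Then $n=\lfloor(1+h)^2L/\theta\rfloor$. The critical radii in (i) and (iii) become $|\xi|=(1+h)R$ and $|x|=(1+h)X$, so the bounds on $\tilde u$ follow as before.

Let $\mathsf h^m_j$ be the orthonormal Hermite functions on $\mathbb R$, defined by
$$\sum_j\mathsf h_j^m(x)\frac{z^j}{\sqrt{j!}}=(m/\pi)^{1/4}\exp\big(-mx^2/2+\sqrt{2m}\,xz-z^2/2\big).$$
Convolving the right-hand side with $e^{-x^2/2}$ gives a constant times
$$\exp\Big(-\frac{mt^2}{2(1+m)}+\frac{\sqrt{2m}}{1+m}\,tz-\frac{1-m}{1+m}\,\frac{z^2}2\Big).$$
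Up to a constant, this is $e^{t^2\sinh^2\theta/2}$ times the generating function of $\mathsf h_j^{m'}(t)$ evaluated at $e^{-\theta}z$. For the tensor products $\mathsf h_\alpha^m$ we obtain
$$\mu_{\mathsf h_\alpha^m}(t)=Ce^{-\theta|\alpha|}\,e^{|t|^2/(2p\tau^2)}\,\mathsf h_\alpha^{m'}(t).$$
The $L^p(dt)$ norms of Hermite functions grow at most polynomially. Hence
$$\|\mu_{\mathsf h_\alpha^m}\|_{L^p(\Gamma)}\le C(1+|\alpha|)^Ce^{-\theta|\alpha|}.$$

The inverse Fourier transform of $\mathcal V$ is the span of the $\mathsf h^m_\alpha$ with $|\alpha|\le n$. So $u-\tilde u=\sum_{|\alpha|>n}c_\alpha\mathsf h_\alpha^m$ in $L^2$, with $|c_\alpha|\le R^C$. Since $k(\cdot,t)\in L^2$, we may embed term by term. This gives $\|\mu_{u-\tilde u}\|_{L^p(\Gamma)}\le L^Ce^{-\theta n}\le\varepsilon$. ∎

### C.3 Proof of the lower bounds and of Proposition 3.1

We first check that odd Schwartz functions nearly attain $\kappa$.

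**Lemma 5.** *For each $\eta>0$ there are $h>0$, a real odd Schwartz function $u_0$ and a bounded $1$-Lipschitz function $f_0$ such that*
$$\|u_0\|_1\le2,\qquad\hat u_0=0\text{ on }(1+h)K,\qquad\int f_0u_0\ge\kappa-\eta.$$

**Proof.** Take $\nu=P-Q$ and $f$ as in the definition of $\kappa$, with $\int f\,d\nu>\kappa-\eta$. Clipping $f$ between $\pm(A-|x|)_+$ for a large $A$, we may assume that it has compact support.

Let $\psi$ be a real Schwartz function with $|\psi|\le\psi(0)=1$ and $\hat\psi$ supported in $K$. Let $\nu_h$ be the convolution of $\nu$ with $\mathcal N(0,h^2I_d)$. Then $\psi(h\,\cdot)\nu_h$ is a Schwartz function of $L^1$ norm at most $2$, and its Fourier transform vanishes on $(1-h)K$. Its integral against $f$ tends to $\int f\,d\nu$ as $h\to0$.

Take $h$ small and rescale this function and $f$ by the factor $(1+h)/(1-h)$. We get $u_1$ and $f_1$ with all the required properties except oddness, and with $\int f_1u_1>\kappa-\eta$. Finally set
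$$u_0(x):=\tfrac12\big(u_1(x-x_1)-u_1(-x-x_1)\big),\qquad f_0(x):=f_1(x-x_1)-f_1(-x-x_1).$$
For large $|x_1|$ the two terms of $f_0$ have disjoint supports, so $f_0$ is $1$-Lipschitz. Moreover $\int f_0u_0\to\int f_1u_1$ as $|x_1|\to\infty$. ∎

Given $u$ as in Lemma 4, let $\nu:=u-\tilde u$. It is odd, so its positive and negative parts $\nu_\pm$ have the same mass, which is at most $1+o(1)$. Fix $\eta\in(0,1)$. For $0<m\le1-\eta$ and small $\varepsilon$,
$$P:=m\nu_++(1-m\|\nu_+\|_1)\delta_0,\qquad Q:=m\nu_-+(1-m\|\nu_+\|_1)\delta_0$$
are probability measures with $P-Q=m\nu$. Hence $d_{L^p,\mu}(P,Q)\le\varepsilon$.

**The term $\kappa/R$.** Take $u:=R^du_0(R\,\cdot)$, which is of type (I) with parameter $h$, and take $m:=1-\eta$. The $s$-th moment of $P$ tends to $0$. The function $f_0(R\,\cdot)/R$ is admissible in $d_{BL}$ for large $R$. It gives
$$d_{BL}(P,Q)\ge(1-\eta)(\kappa-\eta-o(1))/R.$$
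Hence $\omega_{s,M}(\varepsilon)\ge(1-o(1))\kappa/R$ in all four settings. This completes the proof of Theorem 3.1(b).

**The term $2M/X^s$.** Take $u$ of type (II) and $m:=(1-\eta)M\|x_0\|_*^{-s}$. Since $\nu_+\le g_0(\cdot-x_0)+|\tilde u|$, the $s$-th moment of $P$ is at most $(1-\eta+o(1))M$. Let $f(x)$ be $x\cdot x_0/|x_0|$ clipped to $[-1,1]$. Then $\int f\,d\nu\to2$, so $d_{BL}(P,Q)\ge(2-o(1))m$. Hence $\omega_{s,M}(\varepsilon)\ge(1-o(1))\,2M/X^s$.

When $s\ne q-1$, one of the two terms is of smaller order than the other. When $s=q-1$, they have the same order. Together with B.6, this completes the proofs of Theorems 2.1, 3.1 and 3.2. ∎

**Proof of Proposition 3.1.** Fix $\|\mathbf e\|=1$ and take $u(x):=c_1g_0(x)\sin(3R\,\mathbf e\cdot x)$. Choose $c_1\in(0,1)$ so that $c_1g_0$ is at most half the density of $P$. For large $R$, $\hat u$ vanishes on $2RK$, so $u$ is of type (I).

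By Lemma 4, for small $\varepsilon$, $Q:=P+u-\tilde u$ is a probability measure with $d_{L^p,\mu}(P,Q)\le\varepsilon$. Testing against $\sin(3R\,\mathbf e\cdot x)/(3R|\mathbf e|)$ gives
$$d_{BL}(P,Q)\ge\frac{c_1-o(1)}{6R|\mathbf e|}.\qquad∎$$

## D Proof of Proposition 2.1

The constant $\kappa$ decreases when $K$ grows, and it is multiplied by $\sigma$ when $K$ is replaced by $K/\sigma$. It therefore suffices to treat the Euclidean unit ball. Let $\nu=P-Q$ with $\hat\nu=0$ on $K$.

**Upper bounds.** Let $\psi(\xi):=(1-4|\xi|^2)_+$, and let $g$ be the probability density proportional to $|\hat\psi|^2$. Then $\hat g$ is supported in $K$, so $\nu*g=0$. Also
$$\int|x|^2g=\frac{\int|\nabla\psi|^2}{\int\psi^2}=2d(d+4).$$
Hence
$$\int f\,d\nu=\int(f-f*g)\,d\nu\le2\sqrt{2d(d+4)}\le3(d+2).$$

For $d=1$ we use the extremal function behind Bohr's inequality (see [16]). There is $\psi_1\in L^1(\mathbb R)$ with $\|\psi_1\|_1=\pi/2$ and $\hat\psi_1(\xi)=1/(i\xi)$ for $|\xi|\ge1$. Then $(\psi_1*\nu)'=\nu$, and so $\int f\,d\nu\le\|\psi_1*\nu\|_1\le\pi$.

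**Lower bounds.** Fix $h>0$. Let $\Lambda$ be a lattice whose dual $\Lambda^*:=\{\xi:\xi\cdot\Lambda\subset2\pi\mathbb Z\}$ has no nonzero vector shorter than $1+h$. Let $g\ge0$ be a Schwartz function whose integral is the covolume of $\Lambda$, with $\hat g$ supported in $\{|\xi|<h\}$.

By Poisson summation, $\sum_{x\in\Lambda+x_0}g(x)\delta_x$ is a probability measure whose Fourier transform on $K$ does not depend on $x_0$. Testing against $\operatorname{dist}(\cdot,\Lambda)$ shows that $\kappa_d$ is at least the covering radius of $\Lambda$.

For $d=1$, take $\Lambda=2\pi\mathbb Z/(1+h)$ and let $h\to0$. This gives $\kappa_1\ge\pi$.

For $d\ge2$, let $v_d$ be the volume of the unit ball. The Minkowski–Hlawka theorem provides such a $\Lambda^*$ with covolume at most $v_d(1+h)^d$. Then $\Lambda$ has covolume at least $(2\pi)^d/(v_d(1+h)^d)$. Comparing volumes, its covering radius is at least $2\pi v_d^{-2/d}/(1+h)$. Since $v_d\le(2\pi e/d)^{d/2}$, letting $h\to0$ gives $\kappa_d\ge d/e$. ∎
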